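# On the $\mathcal H$-Inconsistency of Disagreement Discrepancy Surrogates for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement discrepancy assesses a classifier under distribution shift by training a critic to agree with it on source data and disagree on target data. The result is informative only for a restricted critic class $\mathcal H$, so the training surrogate needs to be $\mathcal H$-consistent. Whether this holds for deep networks has been an open question. We show that it fails. For wide ReLU networks of any depth, and cross-entropy paired with *any* nonnegative disagreement loss, there is a shift on which one network has discrepancy close to $1$ while every global surrogate minimizer has discrepancy at most $o(1)$. For a broad family of losses we find the exact worst-case gap in the wide limit, which characterizes the consistent ones. Changing the architecture does not rescue the existing surrogates: their gap exceeds an absolute constant on every infinite class of finite VC dimension with an affine output layer. Finally, we give a smooth bounded surrogate that is $\mathcal H$-consistent for every architecture with such a layer.

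## 1 Introduction

A classifier may fail after deployment, and the labels that would reveal the failure are usually unavailable. Disagreement discrepancy offers a way to look for such failures without labels. A critic is trained to imitate the deployed model on source data and to contradict it on target data. The difference between its two disagreement rates measures the possible harm. This quantity underlies error bounds (Rosenfeld & Garg, 2023), tests for harmful shift (Ginsberg et al., 2023) and methods for training diverse ensembles (Pagliardini et al., 2023).

All of these methods train the critic with a surrogate. Marchant et al. (2026) asked whether doing so optimizes the true discrepancy, and studied the question for critics ranging over all measurable functions. Over that class, however, the maximal discrepancy is the total variation distance, which equals $1$ whenever the supports are disjoint. Applications therefore rely on a restricted class $\mathcal H$. They need the surrogate to find the best critic *in that class*, a property called $\mathcal H$-consistency. Marchant et al. identify the lack of such an analysis for deep networks as the reason for stopping at Bayes consistency.

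We provide this analysis. Earlier proposals vary the disagreement loss and keep cross-entropy as the agreement loss. Our first result shows that cross-entropy itself is the obstacle (Theorem 6). For example, take ReLU networks of width $64$ and any depth, with at least $16$ inputs and at most $1024$ classes. For each of the three surrogates that Marchant et al. study, there is a shift on which some network has discrepancy $0.999$, while every global minimizer has discrepancy below $0.003$. Our second result shows that a gap of absolute size persists for every architecture of finite capacity with infinitely many decision regions (Theorem 8).

We then ask which losses do work. Suppose both losses are monotone functions of the critic's confidence in the reference label, and let the critic's threshold be tuned after training. As the width grows, uniformly in the depth, the worst-case gap of ReLU networks converges to

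$$1-\frac{\inf(\ell_{\rm agr}+\ell_{\rm dis})}{\max(\sup\ell_{\rm agr},\ \sup\ell_{\rm dis})}.$$

This holds for two classes, and for any number of classes when $\sup\ell_{\rm agr}\ge\sup\ell_{\rm dis}$ (Theorem 10). The formula points to bounded losses, and we give one with a linear excess bound (Theorem 12).

The difficulty in the negative results is that they must control the global minimizer of a network whose expressive power is not known exactly. We avoid estimating it. Instead we take the network whose decision boundary uses the most hyperplanes, and show that no network of the same shape can bend along more than a small fraction of them. Counterexamples for affine functions on the line can then be planted across that boundary.

## 2 Related Work

### 2.1 Consistency in Machine Learning

Bayes consistency is well understood for classification (Zhang, 2004; Bartlett et al., 2006). For restricted classes, Long & Servedio (2013) treat the realizable case. The $\mathcal H$-consistency bounds of Awasthi et al. (2022), Mao et al. (2023) and Mohri & Zhong (2026) allow misspecification and cover neural networks. They contain additive *minimizability gaps*, so they do not decide whether a surrogate minimizer is best in class. Our results show that such terms cannot be removed for cross-entropy.

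For linear predictors, Long & Servedio (2010) and Ben-David et al. (2012) show that convex losses can fail completely. The three-point example in Appendix B is a variant of the latter paper's outlier construction. Mansour et al. (2022) trace the former failure to the linear model and show that richer models escape it. Nguyen et al. (2009) and Kitagawa et al. (2021) show that only hinge-type losses stay consistent under all restrictions on the quantizer or the prediction set. In those results the class is chosen to defeat the loss, whereas in Theorem 8 the class is given and arbitrary. To our knowledge, no worst-case gap has previously been determined for deep networks.

We borrow two tools. Folding the input with a layer of sawtooth functions is due to Montúfar et al. (2014); see also Telgarsky (2016). Bounded alternation along a homogeneous sequence is a standard consequence of finite VC dimension in model theory (Simon, 2015).

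### 2.2 Disagreement Discrepancy and Related Concepts

Disagreement discrepancy is a version of the $\mathcal H\Delta\mathcal H$-divergence (Ben-David et al., 2010) in which one hypothesis is fixed. Marchant et al. (2026) prove that the surrogates of Rosenfeld & Garg (2023) and Ginsberg et al. (2023) are Bayes inconsistent for more than two classes. They propose a third surrogate, whose loss pair also appears in the domain adaptation method of Zhang et al. (2019). For two classes, all three reduce to the logistic loss and are Bayes consistent. Our negative results hold already in that case.

## 3 Problem Setting and Preliminaries

Let $\mathcal X$ be an input space and $[K]=\{1,\dots,K\}$ the label set, with $K\ge2$. A *shift* consists of source and target distributions $S,T$ on $\mathcal X$ and reference models $h_1,h_2:\mathcal X\to[K]$. We write $h$ when $h_1=h_2$. All functions are measurable.

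### 3.1 Models

A critic is a map $f:\mathcal X\to\mathbb R^K$. We write $\sigma$ for the softmax and $\mathsf A$ for the argmax, with ties going to the smallest index. A nonempty class $\mathcal H$ is *head-closed* if $Wf+b\in\mathcal H$ for all $f\in\mathcal H$, $W\in\mathbb R^{K\times K}$ and $b\in\mathbb R^K$. Any architecture ending in an unconstrained affine layer is head-closed.

Let $\mathcal N_{w,L}$ be the class of fully connected ReLU networks $\mathbb R^D\to\mathbb R^K$ with $L\ge1$ hidden layers of width $w$. We assume $D\ge2$ and $w\ge4$, and put

$$\rho=\min_{2\le k\le\min(D,\,w/2)}\ \frac{2w}{\lfloor w/k\rfloor^k-1}.\tag{1}$$

This quantity does not depend on $L$. It is always $O(1/w)$, and it is $O(w\,3^{-w/3})$ when $D\ge w/3$.

### 3.2 Disagreement Discrepancy and Surrogates

We use the formulation of Marchant et al. (2026), with trade-off $\alpha=1$ unless stated otherwise.

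**Definition 1 (Disagreement discrepancy).**
$$\mathrm d(f)=\alpha\,T(\mathsf Af\ne h_2)-S(\mathsf Af\ne h_1).$$

**Definition 2 (Surrogate).** For losses $\ell_{\rm agr},\ell_{\rm dis}:[K]\times\mathbb R^K\to[0,\infty)$,
$$\hat{\mathrm d}(f)=\mathrm E_S\,\ell_{\rm agr}(h_1(X),f(X))+\alpha\,\mathrm E_T\,\ell_{\rm dis}(h_2(X),f(X)).$$

The three *prior surrogates* take $\ell_{\rm agr}(y,s)=-\log\sigma(s)_y$. Their disagreement losses, used respectively by Rosenfeld & Garg, Ginsberg et al. and Marchant et al., are

$$\log\Big(1+e^{s_y-\frac1{K-1}\sum_{c\ne y}s_c}\Big),\qquad-\frac1{K-1}\sum_{c\ne y}\log\sigma(s)_c,\qquad-\log(1-\sigma(s)_y).$$

## 4 $\mathcal H$-Consistency of Disagreement Discrepancy Surrogates

We first define the consistency gap and reduce its study for ReLU networks to a problem on the line. We then prove that the prior surrogates are inconsistent, compute the exact gap, and give a consistent surrogate. Proofs are in Appendices A–E.

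### 4.1 $\mathcal H$-Consistency for Disagreement Discrepancy

For a class $\mathcal H$ and a shift, let $\mathrm d^*=\sup_{\mathcal H}\mathrm d$ and $\hat{\mathrm d}^*=\inf_{\mathcal H}\hat{\mathrm d}$. Write $\hat\Delta(f)=\hat{\mathrm d}(f)-\hat{\mathrm d}^*$. A sequence $(f_n)$ in $\mathcal H$ is *minimizing* if $\hat\Delta(f_n)\to0$.

**Definition 3 (Consistency gap).** The gap $G(\mathcal H)$ of a surrogate is the supremum of $\limsup_n(\mathrm d^*-\mathrm d(f_n))$ over all shifts and minimizing sequences. The surrogate is *$\mathcal H$-consistent* if $G(\mathcal H)=0$.

### 4.2 Reduction to Affine Critics on the Line

A network can memorize any small counterexample designed for linear models. The next theorem places many copies of such an example so that the network cannot memorize more than a few.

**Theorem 4.** For every finite $X_0\subset\mathbb R$ there are injections $\iota_1,\dots,\iota_N:X_0\to\mathbb R^D$ with disjoint images such that:

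1. For every affine $s:\mathbb R\to\mathbb R^K$, some $f\in\mathcal N_{w,L}$ satisfies $f\circ\iota_j=s|_{X_0}$ for all $j$.
2. For every $f\in\mathcal N_{w,L}$, the map $f\circ\iota_j$ is the restriction of an affine map for all but at most $\rho N$ indices $j$.

The theorem mentions no loss, so it applies equally to other supervised objectives.

**Remark 5.** The same conclusion holds for residual ReLU networks without normalization. Also, if $\rho$ is relaxed to $\rho+\gamma$, then $O(P^2|X_0|/\gamma^2)$ copies suffice, where $P$ is the number of parameters. Both facts are justified in Appendix A.

### 4.3 Inconsistency of Prior Surrogates

The next result places no condition on the disagreement loss beyond nonnegativity. We write $\mathbf e_1$ for the first basis vector.

**Theorem 6.** Suppose that $\ell_{\rm agr}(1,\cdot)$ is convex, that $\ell_{\rm agr}(1,s+t\mathbf e_1)\to0$ as $t\to\infty$ for every $s$, and that
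$$\kappa=\inf\{\ell_{\rm agr}(1,s):\mathsf As\ne1\}>0.$$
Let $m=\inf_s[\ell_{\rm agr}(1,s)+\ell_{\rm dis}(1,s)]$. For every $\eta\in(0,1)$ there is a finitely supported shift with $h\equiv1$ such that:

1. Some $f^\star\in\mathcal N_{w,L}$ has $S(\mathsf Af^\star\ne h)=\eta$ and $T(\mathsf Af^\star\ne h)=1$.
2. Every $f\in\mathcal N_{w,L}$ satisfies
$$\mathrm d(f)\le\eta+\rho+\frac{2}{\eta\kappa}\Big(\rho(m+\kappa)+\hat\Delta(f)\Big).$$

Cross-entropy satisfies the hypotheses with $\kappa=\log2$. For the prior surrogates, taking $s=0$ gives $m\le2\log K$.

**Corollary 7.** Each prior surrogate satisfies $G(\mathcal N_{w,L})\ge1-5\sqrt{\rho(1+2\log_2K)}$ at every depth.

The numbers in the introduction follow from $w=64$, $k=16$ and $\eta=10^{-3}$, for which $\rho<3\cdot10^{-8}$.

An architecture with a saturating or normalizing layer can clip its outputs, and Theorem 6 does not cover it. One might hope that a suitable architecture makes the prior surrogates consistent. The following theorem rules this out.

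**Theorem 8.** Let $\mathcal H$ be head-closed, on any input space. Suppose that the family of regions $\mathcal R=\{\{f_2>f_1\}:f\in\mathcal H\}$ is infinite and has finite VC dimension. Then each prior surrogate has $G(\mathcal H)>10^{-7}$.

We have not optimized the constant. What matters is that it does not shrink as the class grows. The VC dimension is finite for any fixed architecture built from arithmetic operations, exponentials and comparisons (Anthony & Bartlett, 1999, Chapter 8). For $K=2$, the proof also shows that logistic loss is $\mathcal H$-inconsistent for ordinary binary classification on every such class.

**Remark 9.** The substance of Theorem 8 is the case $K=2$. For $K\ge3$ a two-point example suffices (Appendix C). That example also shows that the surrogate of Marchant et al. is not Bayes consistent under argmax decoding when $K\ge3$, contrary to their stated result. Theorems 6 and 10 do not depend on this defect.

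### 4.4 The Exact Gap for ReLU Networks

A *confidence pair* is a pair of losses
$$\ell_{\rm agr}(y,s)=\phi(\sigma(s)_y),\qquad\ell_{\rm dis}(y,s)=\psi(1-\sigma(s)_y),$$
where $\phi,\psi:(0,1]\to[0,\infty)$ are continuous, nonincreasing, zero at $1$ and positive at $1/2$. Define

$$a=\sup\phi,\qquad b=\sup\psi,\qquad m=\inf_{0<q<1}[\phi(q)+\psi(1-q)],\qquad\Gamma=1-\frac m{\max(a,b)},$$

with $m/\infty=0$. Note that $0<m\le\min(a,b)$.

To separate the failure of a loss from a poorly placed threshold, we let the threshold be tuned on the true objective. For a single reference $h$, put $q_f(x)=\sigma(f(x))_{h(x)}$ and

$$\mathrm d^+(f)=\max\Big\{\mathrm d(f),\ \sup_{0\le t\le1}\big[T(q_f<t)-S(q_f<t)\big]\Big\}.$$

Define the *tuned gap* $G^+$ as in Definition 3, using $\mathrm d^+(f_n)$ in place of $\mathrm d(f_n)$ and only shifts with $h_1=h_2$. Then $0\le G^+\le G$, where the first inequality follows from $S=T$.

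**Theorem 10.** For any confidence pair, every head-closed class satisfies $G^+(\mathcal H)\le\Gamma$. If $K=2$ or $a\ge b$, then at every depth
$$\Gamma-C\sqrt\rho\ \le\ G^+(\mathcal N_{w,L})\ \le\ \Gamma,\qquad C=4+\frac{2Km}{\min(\phi(1/2),\psi(1/2))}.$$

Wide ReLU networks are therefore asymptotically the worst head-closed class for every such pair.

**Corollary 11.** If $K=2$ or $a\ge b$, the following are equivalent:

1. $a=b=m$.
2. $G^+(\mathcal H)=0$ for every head-closed class.
3. $G^+(\mathcal N_{w,L})\to0$ along some sequence of architectures with $w\to\infty$.

The table lists examples with $\phi=\psi$. All are Bayes consistent for $K=2$, yet their gaps cover the whole interval $[0,1]$.

| Loss | $\phi(q)$ | $\Gamma$ |
|---|---|---|
| Logarithmic (Marchant et al., 2026) | $-\log q$ | $1$ |
| Generalized cross-entropy, $0<r<1$ | $(1-q^r)/r$ | $2^{1-r}-1$ |
| Squared | $(1-q)^2$ | $1/2$ |
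| Absolute | $1-q$ | $0$ |

### 4.5 An $\mathcal H$-Consistent Surrogate

Corollary 11 singles out bounded losses such as the absolute loss. A penalty on undecided outputs removes the need to tune a threshold. Let

$$\ell_{\rm agr}(y,s)=1-\sigma(s)_y+\big(1-\|\sigma(s)\|_2^2\big),\qquad\ell_{\rm dis}(y,s)=\sigma(s)_y+\big(1-\|\sigma(s)\|_2^2\big).\tag{2}$$

**Theorem 12.** With the losses (2), for every head-closed $\mathcal H$, every shift, every $\alpha>0$ and every $f\in\mathcal H$,
$$\mathrm d^*-\mathrm d(f)\le\hat\Delta(f).$$

The proof is the familiar scaling argument for ramp-type losses (compare Long & Servedio, 2013; Awasthi et al., 2022). The losses are smooth and nonconvex. By Theorem 6, a convex agreement loss of the usual kind could not give this guarantee.

## 5 Consequences for Applications

### 5.1 Application: Error Bounds under Covariate Shift

Rosenfeld & Garg (2023) bound the target error by the source error, plus the discrepancy of the trained critic, plus a sampling term. They assume that the trained critic's discrepancy is at least that of the true labeling $y^\star$. It is natural to expect this when $y^\star$ is realized in $\mathcal H$ and training reaches a global minimum.

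Theorem 6 refutes that expectation. In the width-$64$ example, take $y^\star=\mathsf Af^\star$. The model $h$ has source error $0.001$ and target error $1$. The support is finite and the losses are nonnegative, so empirical and population surrogates agree up to a factor tending to $1$, uniformly in $f$. Empirical minimizers therefore form a minimizing sequence, and the reported bound is eventually below $0.004$.

With the losses (2), the expectation is correct.

**Corollary 13.** Let $\mathcal H$ be head-closed, let $y^\star=\mathsf Af^\star$ with $f^\star\in\mathcal H$, and fix $h$. Let $\hat S$ be any source sample and $\hat T$ an i.i.d. target sample of size $n$. With probability at least $1-\delta$, every $f\in\mathcal H$ that minimizes the empirical surrogate (2) to within $\epsilon$ satisfies
$$T(h\ne y^\star)\le\hat S(h\ne y^\star)+\big[\hat T(\mathsf Af\ne h)-\hat S(\mathsf Af\ne h)\big]+\epsilon+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

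### 5.2 Application: Detecting Harmful Covariate Shift

Ginsberg et al. (2023) train critics with a small $\alpha$ and look for an elevated disagreement rate on the target. Since $\alpha$ can be absorbed into $\ell_{\rm dis}$, Theorem 6 applies to every choice of $\alpha$. On the resulting shift, a population minimizer disagrees barely more often on the target than on the source, if at all. Yet another network of the same shape has disagreement rates $1$ and $\eta$.

## 6 Conclusion

Bayes consistency does not predict whether a surrogate finds the best deep critic. For wide ReLU networks and the pairs in Theorem 10, the worst-case gap is determined by three numbers: the supremum of each loss and the infimum of their sum. Cross-entropy fails with every nonnegative disagreement loss, and no infinite head-closed class of finite VC dimension makes the prior surrogates consistent. A bounded smooth surrogate is consistent for all of these classes.

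These results concern worst-case shifts, unconstrained weights and global minima. The shifts we construct have very small margins, and we make no claim that (2) can be minimized efficiently. We also do not rule out guarantees against a comparison class smaller than the one trained. The exact gap remains open for smooth activations and for pairs with $K\ge3$ and $b>a$, as does the best constant in Theorem 8.

## Appendix A: General Framework for Proving $\mathcal H$-Inconsistency

This appendix proves Theorem 4 and turns it into a tool for lifting counterexamples.

Fix $k$ attaining the minimum in (1), and put $r=\lfloor w/k\rfloor$ and $R=r^k$. We work in $\mathbb R^k\times\{0\}\subseteq\mathbb R^D$. The restrictions of networks to this subspace are exactly the networks on $\mathbb R^k$. Let $\mathcal G_\ell$ be the scalar functions on $\mathbb R^k$ computed with $\ell$ hidden layers of width $w$, so that $\mathcal G_0$ consists of the affine functions.

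**Definition 14.** A hyperplane $H$ is a *facet plane* of $g$, with *witness* $z\in H$, if $g$ coincides near $z$ with a nonconstant affine function whose zero set is $H$. Let $M_\ell$ be the largest number of facet planes of a function in $\mathcal G_\ell$.

We have $M_0=1$. Also $M_\ell\le2^{w\ell}$, because each activation pattern determines one affine function.

**Lemma 15.** $M_\ell\ge RM_{\ell-1}$ for all $\ell\ge1$.

*Proof.* Take $g\in\mathcal G_{\ell-1}$ with $M_{\ell-1}$ facet planes, and choose a witness for each. After an invertible affine change of the input, we may assume that all witnesses lie in $(0,1)^k$ and that no normal vector has a zero coordinate.

For each coordinate $j$, choose points $0=t_{j,0}<\dots<t_{j,r}$ with spacings $\lambda_{j,i}=t_{j,i}-t_{j,i-1}$. Let $\varphi_j$ be the linear combination of the $r$ functions $(x-t_{j,i})_+$, $0\le i<r$, that takes the values $0,1,0,1,\dots$ at these points. Put $\varphi(x)=(\varphi_j(x_j))_{j\le k}$. This uses $kr\le w$ units, so $g\circ\varphi\in\mathcal G_\ell$.

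The points define $R$ open boxes, indexed by $i\in[r]^k$. On each box, $\varphi$ is an affine bijection onto $(0,1)^k$. A facet plane of $g$ with normal $v$ therefore pulls back, in box $i$, to a facet plane of $g\circ\varphi$ with normal $(\pm v_j/\lambda_{j,i_j})_j$. Pullbacks from the same box are distinct.

Now take boxes $i\ne i'$, a coordinate $j$ with $i_j\ne i'_j$, and another coordinate $j'\ne j$. If normals $v,v'$ have parallel pullbacks in these boxes, then
$$\frac{|v_j|\,\lambda_{j',i_{j'}}}{|v_{j'}|\,\lambda_{j,i_j}}=\frac{|v'_j|\,\lambda_{j',i'_{j'}}}{|v'_{j'}|\,\lambda_{j,i'_j}}.$$
The variable $\lambda_{j,i_j}$ occurs only once, so this equation holds on a null set of spacings. There are finitely many such equations. Spacings that avoid them all give $RM_{\ell-1}$ distinct facet planes. ∎

**Lemma 16.** On $\mathbb R^k$, every $f\in\mathcal N_{w,L}$ is locally affine outside a union of at most $wM_L/(R-1)$ hyperplanes.

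*Proof.* Take the facet planes of all hidden preactivations. A preactivation in layer $\ell$ belongs to $\mathcal G_{\ell-1}$. By Lemma 15, the number of these planes is at most
$$w\sum_{\ell<L}M_\ell\le\frac{wM_L}{R-1}.$$

Let $z$ lie on none of them. We show by induction on the layer that every unit is affine near $z$. Its preactivation $g$ is affine near $z$ by the induction hypothesis. Since $z$ is on no facet plane of $g$, either $g(z)\ne0$ or $g$ vanishes near $z$. In both cases $g_+$ is affine near $z$. ∎

*Proof of Theorem 4.* Let $g\in\mathcal G_L$ have $M=M_L$ facet planes, and put $n=(k-1)M$. On each plane choose $n$ witnesses in general position within that plane, so that no $k$ of them lie in a $(k-2)$-dimensional flat. This is possible because the witnesses form a nonempty relatively open set. Choose all $N=nM$ points $z_1,\dots,z_N$ to be distinct.

A hyperplane contains at most $k-1$ of the points chosen for any facet plane other than itself. It therefore contains at most $n+(k-1)M=2n$ points in all.

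For a small enough radius, no hyperplane meets more than $2n$ of the balls centered at the $z_j$. Otherwise, as the radius tends to zero, a subsequence of such hyperplanes would converge to one through $2n+1$ centers. Shrink the radius further so that the balls are disjoint and $g$ is affine on each. Define
$$\iota_j(x)=z_j+\epsilon x\,\frac{\nabla g(z_j)}{\|\nabla g(z_j)\|^2},$$
with $\epsilon>0$ so small that $\iota_j(X_0)$ lies in the $j$th ball for all $j$.

Since $g(\iota_j(x))=\epsilon x$, the network $f=s(g/\epsilon)$ proves part 1. For part 2, the hyperplanes of Lemma 16 meet at most $2nwM/(R-1)=\rho N$ balls. On every other ball, $f$ is locally affine and hence affine. ∎

*Justification of Remark 5.* Consider residual networks with an affine embedding into a stream of dimension at least $k$, then $L$ blocks $z\mapsto z+V(Uz+b)_++c$ with $w$ units each, then an affine output. A preactivation in block $\ell$ is a scalar network with $\ell-1$ blocks, so the proof of Lemma 16 is unchanged.

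For Lemma 15, let $E$ be the embedding used by $g$. Start from an injective embedding $E'$ and prepend a block that adds $E(\varphi(x))-E'(x)$. This is possible on the positive orthant, because the units defining $\varphi$ include $(x_j)_+=x_j$.

For the second claim, a class with $P$ real parameters whose membership is decided by $t$ arithmetic operations and comparisons has VC dimension $O(Pt)$ (Goldberg & Jerrum, 1995). Whether $f\circ\iota_j$ is affine is decided with $t=O(P|X_0|)$. By uniform convergence, some multiset of $O(P^2|X_0|/\gamma^2)$ indices satisfies part 2 with $\rho+\gamma$. ∎

Let $(S_0,T_0,h_0)$ be a shift supported on $X_0$. Its *lift* is the shift in which $S$ and $T$ are the averages of the images of $S_0$ and $T_0$ under the $\iota_j$. The reference satisfies $h\circ\iota_j=h_0$ and equals $1$ elsewhere. Both objectives of the lift are averages over the copies.

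**Lemma 17.** Let $\mathcal B$ be a set of affine critics on $\mathbb R$, and let $v,\epsilon\ge0$ and $\gamma>0$. Suppose that on $(S_0,T_0,h_0)$:

- every affine critic has $\hat{\mathrm d}\ge v$;
- every critic in $\mathcal B$ has $\hat{\mathrm d}\ge v+\gamma$;
- some affine critic has $\hat{\mathrm d}\le v+\epsilon$.

Then on the lift, each $f\in\mathcal N_{w,L}$ coincides with an affine critic outside $\mathcal B$ on every copy, except for a fraction of at most
$$\rho+\frac{\rho v+\epsilon+\hat\Delta(f)}{\gamma}.$$

*Proof.* Let $\theta$ be the fraction of copies on which $f$ coincides with a member of $\mathcal B$. Nonnegativity of the losses and part 2 of Theorem 4 give $\hat{\mathrm d}(f)\ge(1-\rho)v+\theta\gamma$. Part 1 gives $\hat{\mathrm d}^*\le v+\epsilon$. Solve for $\theta$ and add the non-affine copies. ∎

## Appendix B: Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Write $\ell_0=\ell_{\rm agr}(1,\cdot)$ and $\ell_1=\ell_{\rm dis}(1,\cdot)$. For $0<t\le\eta/2$, take $h_0\equiv1$ and
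$$S_0=(1-\eta)\delta_{-t}+\eta\,\delta_1,\qquad T_0=\delta_0.$$
The affine critic with $s_2(x)=x+t/2$ and all other logits zero predicts class $1$ at $-t$, and class $2$ at $0$ and $1$. Theorem 4 realizes it on the lift, which proves part 1.

We now check the conditions of Lemma 17. Let $v=\inf[(1-\eta)\ell_0+\ell_1]\le m$. For affine $s$, convexity and nonnegativity give $\ell_0(s(0))\le\ell_0(s(-t))+t\,\ell_0(s(1))$. Therefore
$$\hat{\mathrm d}(s)\ge v+(\eta-t)\,\ell_0(s(1))\ge v.$$

Let $\mathcal B$ consist of the affine critics with $\mathsf As(-t)=1$ and $\mathsf As(0)\ne1$. For such a critic, some difference $s_c-s_1$ is nonpositive at $-t$ and positive at $0$. It is then positive at $1$, so $\ell_0(s(1))\ge\kappa$. We may therefore take $\gamma=\eta\kappa/2$.

Put $\epsilon=\rho\kappa$, and choose $s^*$ with $(1-\eta)\ell_0(s^*)+\ell_1(s^*)<v+\epsilon$. The critic $s(x)=s^*+x\mathbf e_1/\sqrt t$ has
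$$\hat{\mathrm d}(s)=(1-\eta)\,\ell_0(s^*-\sqrt t\,\mathbf e_1)+\eta\,\ell_0(s^*+\mathbf e_1/\sqrt t)+\ell_1(s^*).$$
A finite convex function is continuous, and the middle term tends to zero with $t$. So this value is at most $v+\epsilon$ for small $t$. Fix such a $t$.

An affine critic outside $\mathcal B$ either agrees with $h_0$ at $0$ or disagrees at both $0$ and $-t$. In both cases its discrepancy is at most $\eta$. Every other copy has discrepancy at most $1$. Lemma 17 now gives part 2. ∎

*Proof of Corollary 7.* Put $\eta=\sqrt{\rho(1+2\log_2K)}$. The claim is trivial if $\eta\ge1$. Otherwise Theorem 6 gives $G\ge(1-\eta)-(3\eta+\rho)\ge1-5\eta$. ∎

## Appendix C: Proof of Theorem 8

Let $\mathcal U=\{f_2-f_1:f\in\mathcal H\}$. This class is closed under $u\mapsto\lambda u+\lambda'$ for all real $\lambda,\lambda'$.

### C.1 Three or more classes

Choose $x,x'$ and $u\in\mathcal U$ with $u(x)\ne u(x')$. By head-closure, critics can take any pair of logit vectors at these two points. Let $h\equiv1$, $T=\delta_x$ and $S=\frac78\delta_x+\frac18\delta_{x'}$. Then $\mathrm d^*=1/8$.

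For the losses of Ginsberg et al. and Marchant et al., the surrogate at $x$ is minimized by $\sigma_1=7/15$ with the remaining mass spread evenly. Each other class then has probability at most $4/15$.

For the loss of Rosenfeld & Garg, convexity and symmetry give a minimizer of the form $t\mathbf e_1$. The derivative at $t=0$ is $\frac12-\frac78\cdot\frac{K-1}K<0$, so the optimal $t$ is positive.

In each case, some minimizing sequence predicts class $1$ at both points. Hence $G\ge1/8$.

### C.2 Two classes

We first find two regions that the class can represent separately but not together.

**Lemma 18.** There are a finite set $Z$, probability measures $\mu_1,\mu_2,\nu$ whose supports partition $Z$, and regions $E_1,E_2\in\mathcal R$ with $E_i\cap Z=\operatorname{supp}\mu_i$, such that
$$\mu_1(C)+\mu_2(C)-2\nu(C)\le1\qquad\text{for all }C\in\mathcal R.\tag{3}$$

*Proof.* Let $V\ge1$ be the VC dimension. Since $\mathcal R$ is infinite, there is an infinite sequence of points any two of which are separated by a region. Color each increasing tuple of this sequence by the set of binary strings that $\mathcal R$ induces on it. By Ramsey's theorem, pass to a subsequence on which this set depends only on the length, for all lengths up to $4V+1$. Call these strings *patterns*.

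A subsequence of a pattern is a pattern. So is its complement: replace $u$ by $\epsilon-u$ for a small $\epsilon>0$.

Let $r\ge1$ be the largest number of switches between consecutive symbols in a pattern. An alternating string of length $2V+2$ contains every string of length $V+1$ as a subsequence, so it is not a pattern. Hence $r\le2V$.

Let $Z=\{z_{-r},\dots,z_r\}$ be an increasing tuple. Some region $E_1$ alternates on $z_{-r},\dots,z_0$ and omits $z_0$. It has then used $r$ switches, so it omits $z_1,\dots,z_r$. Likewise, some $E_2$ alternates on $z_0,\dots,z_r$ and omits $z_{-r},\dots,z_0$.

Each consecutive pair in $Z$ has one odd and one even index. Let $\mu_1$ be the law of the odd member of a uniform pair among the first $r$ pairs, and let $\mu_2$ be the same for the last $r$. Let $\nu$ be the law of the even member of a uniform pair among all $2r$. The left side of (3) equals
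$$\frac1r\sum_{\text{pairs}}\big[\mathbf 1_C(\text{odd member})-\mathbf 1_C(\text{even member})\big].$$
The sum is at most the number of switches of $C$ on $Z$, which is at most $r$. ∎

Suppose, for a contradiction, that $G(\mathcal H)\le10^{-7}$. We use two shifts. Near-consistency on the first forces $\mathcal H$ to contain a critic that is confident on $E_2$ and neutral elsewhere. On the second, that critic draws the surrogate toward $E_2$, although $E_1$ has larger discrepancy.

**A family of shifts.** Fix $p=0.02$, $\delta=0.042$ and $\tau=2.5\cdot10^{-4}$. For $\beta\in(-1,1)^2$ with $|\beta_1+\beta_2|\le p$, let

$$T=\frac{(1+\beta_1)\mu_1+(1+\beta_2)\nu+(p-\beta_1-\beta_2)\mu_2}{2+p},\qquad S=\frac{(1-\beta_1)\mu_1+(1-\beta_2)\nu+(p+\beta_1+\beta_2)\mu_2}{2+p}.$$

Take $h_2\equiv1$, and let $h_1$ equal $2$ on $E_2$ and $1$ elsewhere. Write $u=f_2-f_1$, $C=\{u>0\}$ and $c(u)=\log\cosh(u/2)$. Up to additive constants, $1.01\,\mathrm d(f)$ and $1.01\,\hat{\mathrm d}(f)$ are respectively

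$$\Theta_\beta(C)=\beta_1\mu_1(C)+\beta_2\nu(C)+p\,\mu_2(C),$$

$$F_\beta(u)=\int\Big[c(u)-\frac{\beta_1u}2\Big]d\mu_1+\int\Big[c(u)-\frac{\beta_2u}2\Big]d\nu+p\int\log(1+e^{-u})\,d\mu_2.$$

Let $H$ be the binary entropy in nats. For $|t|<1$ and all $u$,
$$c(u)-tu/2\ \ge\ H\big(\tfrac{1+t}2\big)-\log2\ \ge\ -t^2.\tag{4}$$
The first step minimizes over $u$. The second bounds a Kullback–Leibler divergence by the $\chi^2$-divergence.

Take a minimizing sequence $u_n$ for $F_\beta$. Along a subsequence, the set $C=\{u_n>0\}\cap Z$ is constant and $u_n\to u\in[-\infty,\infty]^Z$. Since $F_\beta(u_n)$ is bounded, $u$ is finite off $E_2$ and exceeds $-\infty$ on $E_2$. Points where $u=+\infty$ contribute zero to all integrals below. We have $F_\beta(u)=\inf F_\beta$, and $u\le0$ off $C$.

By head-closure, $F_\beta(\lambda u+\lambda')\ge F_\beta(u)$ for all $\lambda>0$ and all $\lambda'$. The assumption on $G$ gives
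$$\Theta_\beta(C)\ge\sup_{\mathcal R}\Theta_\beta-2\tau^2,\tag{5}$$
because $1.01\cdot10^{-7}<2\tau^2$.

**First shift.** Let $\beta=(-\tau,-\tau)$ and $\pi=\mu_1+\nu$. We have $\Theta_\beta(E_2)=p$ and $\Theta_\beta(C)\le p-\tau\pi(C)$. So (5) gives $\pi(C)\le2\tau$.

Stationarity in $\lambda'$ yields
$$p\int\frac{d\mu_2}{1+e^u}=\int\frac{\tanh(u/2)+\tau}2\,d\pi\le\frac{\pi(C)}2+\tau\le2\tau.$$
Stationarity in $\lambda$, together with $c(u)\le uc'(u)$, yields
$$\int\Big[c(u)+\frac{\tau u}2\Big]d\pi\le p\int\frac{u}{1+e^u}\,d\mu_2.$$
Now $\log(1+e^{-u})+u/(1+e^u)=H(1/(1+e^u))$. By Jensen's inequality,
$$\inf F_{(-\tau,-\tau)}\le p\,H(2\tau/p)=0.02\,H(0.025)<0.00234.\tag{6}$$

**Second shift.** Let $\beta=(\delta,-\delta)$. For $t=\pm\delta$, inequality (4) gives
$$c(u)-\frac{tu}2=2\Big[c(u)+\frac{\tau u}2\Big]-\Big[c(u)+\frac{(t+2\tau)u}2\Big]\le2\Big[c(u)+\frac{\tau u}2\Big]+(\delta+2\tau)^2.$$
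The $\mu_2$ term is nonnegative, so $F_\beta\le2F_{(-\tau,-\tau)}+2(\delta+2\tau)^2$ on $\mathcal U$.

Let $u$ and $C$ now denote the limit objects for this second shift, and put $x=\mu_2(C)$. By (4), $F_\beta(u)\ge-2\delta^2+p(1-x)\log2$. Combining these bounds with (6),
$$p(1-x)\log2\le0.00468+2(\delta+2\tau)^2+2\delta^2<0.012.$$
Since $p\log2>0.0138$, it follows that $x>0.13$.

On the other hand, (3) and $\mu_1(C)\le1$ give $\mu_1(C)-\nu(C)\le1-x/2$. Therefore
$$\Theta_\beta(C)\le\delta-(\delta/2-p)x<\delta-10^{-4}.$$
As $\Theta_\beta(E_1)=\delta$, this contradicts (5). ∎

The two reference models serve only to keep $\alpha=1$. Moving the source mass on $E_2$ to the target gives the same objectives, up to scaling and constants, with $h\equiv1$ and some $\alpha\in[1,1.02]$.

## Appendix D: Proofs for Section 4.4

### D.1 Upper bound

For $f\in\mathcal H$, head-closure puts
$$f^{(n)}=n^2f-n\,(1,2,\dots,K)\tag{7}$$
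in $\mathcal H$. At each $x$, the vector $\sigma(f^{(n)}(x))$ converges to the indicator vector of $\mathsf Af(x)$, including at ties.

Let $A=\max(a,b)$. If $A=\infty$, the bound follows from $\mathrm d^*\le1$ and $\mathrm d^+\ge0$. Otherwise, bounded convergence along (7) gives
$$\hat{\mathrm d}^*\le A(1-\mathrm d^*).$$

Put $\lambda(q)=\min(1,\phi(q)/m)$. Then $\phi(q)\ge m\lambda(q)$ and $\psi(1-q)\ge m(1-\lambda(q))$. Each set $\{\lambda>r\}$ has the form $\{q<t\}$, so
$$\hat{\mathrm d}(f)\ge m\Big(1-\int_0^1\big[T(\lambda(q_f)>r)-S(\lambda(q_f)>r)\big]dr\Big)\ge m(1-\mathrm d^+(f)).$$
The two inequalities give
$$\mathrm d^*-\mathrm d^+(f)\le\Big(1-\frac mA\Big)(1-\mathrm d^+(f))+\frac{\hat\Delta(f)}A\le\Gamma+\frac{\hat\Delta(f)}A.$$

### D.2 Lower bound

We prove that $G^+(\mathcal N_{w,L})\ge1-m/a-C\sqrt\rho$ for every $K$. Put $\eta=\sqrt\rho$. We may assume $m/a<1-\eta$, since otherwise the bound is negative.

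**The shift.** Choose $p$ with $m/a<p<\min(1-\eta,\ m/a+\eta)$. Define
$$\Phi(u)=\phi\Big(\frac1{1+e^u}\Big),\qquad\Psi(u)=\psi\Big(\frac{e^u}{1+e^u}\Big),\qquad m_\eta=\inf_u\big[(1-\eta)\Phi(u)+\Psi(u)\big].$$
Then $0<m_\eta\le m$. Fix $\epsilon>0$ with $2\epsilon\le m_\eta$ and $3\epsilon\le\rho m$, and fix an integer $n\ge m/\epsilon$.

The function $\Phi$ is continuous and nondecreasing, with limits $0$ and $a>m/p$. Choose $U>0$ with $\Phi(-U)\le\epsilon$ and $\Phi(U)\ge m/p$. By uniform continuity, choose $\beta>0$ with $\Phi(u)-\Phi(u-\beta)\le\epsilon$ for all $|u|\le U$. Put $\Lambda=1+2U/\beta$.

For $X>\Lambda^n$, to be fixed later, define $K$ outliers by $z_1=X$ and $z_c=-(c-1)X$ for $c\ge2$. Let $T_0$ be uniform on $\{\Lambda,\dots,\Lambda^n\}$, and let
$$S_0=(1-\eta-p)\,\delta_0+p\,T_0+\frac\eta K\sum_{c=1}^K\delta_{z_c}.$$
Set $h_0(z_c)=c$, and $h_0=1$ elsewhere.

The critic with $s_2(x)=x-1/2$ and all other logits zero agrees with $h_0$ at $0$ and disagrees on the target. On the lift, therefore,
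$$\mathrm d^*\ge1-p-\eta\ge1-m/a-2\eta.\tag{8}$$

**Every affine critic costs at least $v=m_\eta-2\epsilon$.** For affine $s$, the function $u(x)=\log\sum_{c\ne1}e^{s_c(x)-s_1(x)}$ is convex, and $\sigma(s(x))_1=1/(1+e^{u(x)})$. Write $u_0=u(0)$ and $u_i=u(\Lambda^i)$. Without the outliers, the surrogate is the average over $i\in[n]$ of
$$Q_i=(1-\eta-p)\Phi(u_0)+p\,\Phi(u_i)+\Psi(u_i).$$

Call $i$ *exceptional* if $\Phi(u_0)+\epsilon<\Phi(u_i)<m/p$. If the first inequality fails, then $Q_i\ge m_\eta-\epsilon$. If the second fails, then $Q_i\ge m$.

If $i$ is exceptional, then $|u_i|<U$ and $u_i-u_0>\beta$. For $j>i$, convexity gives
$$u_j\ge u_i+(\Lambda^{j-i}-1)(u_i-u_0)\ge U,$$
so $j$ is not exceptional. Thus at most one index is exceptional, and the average is at least $(1-1/n)(m_\eta-\epsilon)\ge v$.

**Critics with a rising logit cost more.** Let $\mathcal B$ consist of the affine critics for which some $s_c-s_1$ has positive slope. If $s_c(0)\ge s_1(0)$, then $s_c>s_1$ at $z_1$. Otherwise $s_c<s_1$ at $z_c$. In both cases, the reference label has probability at most $1/2$ at one outlier. Hence $\hat{\mathrm d}\ge v+\gamma$ with $\gamma=\eta\,\phi(1/2)/K$.

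**Some affine critic costs at most $v+3\epsilon$.** Choose $u^*$ with $(1-\eta)\Phi(u^*)+\Psi(u^*)<m_\eta+\epsilon$. With $\xi=-x/X$ and $B>0$, set
$$s_1=0,\qquad s_2=u^*+B\xi,\qquad s_{c+1}=s_c+B(\xi-c+\tfrac12)\quad(2\le c<K).$$
The values at $0$ and at the outliers do not depend on $X$. As $B\to\infty$, we have $\sigma(s(z_c))_c\to1$ for each $c$, and $u_0\to u^*$. For fixed $B$, each $u_i$ tends to $u_0$ as $X\to\infty$. Choosing first $B$ and then $X$ large gives $\hat{\mathrm d}(s)\le m_\eta+\epsilon=v+3\epsilon$.

**Conclusion.** For an affine critic outside $\mathcal B$, every $s_c-s_1$ is nonincreasing. Let $E$ be its disagreement set, or any set $\{q_s<t\}$. If $E$ contains a target point, then it contains $0$, and
$$T_0(E)-S_0(E)\le(1-p)\,T_0(E)-(1-\eta-p)\le\eta.$$
Otherwise the difference is nonpositive. Lemma 17 therefore gives, on the lift,
$$\mathrm d^+(f)\le\eta+\rho+\frac{K\big(2\rho m+\hat\Delta(f)\big)}{\eta\,\phi(1/2)}.$$
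Together with (8) and $\rho\le\eta=\sqrt\rho$, this proves the claimed bound. It settles the case $a\ge b$.

If $K=2$ and $b>a$, apply the construction to the pair $(\psi,\phi)$. Then exchange $S$ with $T$ and flip the reference labels. This turns the surrogate for $(\psi,\phi)$ into the surrogate for $(\phi,\psi)$. It preserves $\mathrm d$, and it preserves $\mathrm d^+$ because the supports are finite. Theorem 10 follows. ∎

*Proof of Corollary 11.* Since $m\le\min(a,b)$, statement 1 is equivalent to $\Gamma=0$. It implies statement 2 by the upper bound, and statement 2 implies statement 3. Statement 3 implies $\Gamma=0$ by the lower bound, because $\rho\to0$ as $w\to\infty$. ∎

## Appendix E: Proofs for Sections 4.5 and 5

*Proof of Theorem 12.* Let $q=\sigma(s)$, so that $\|q\|_2^2\le\max_cq_c$. If $\mathsf As\ne y$, then $\max_cq_c\le1-q_y$, and hence $\ell_{\rm agr}(y,s)\ge1$. If $\mathsf As=y$, then $\max_cq_c=q_y$, and hence $\ell_{\rm dis}(y,s)\ge1$. Both losses are nonnegative, so
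$$\hat{\mathrm d}(f)\ge S(\mathsf Af\ne h_1)+\alpha\,T(\mathsf Af=h_2)=\alpha-\mathrm d(f).$$
Along (7), bounded convergence gives $\hat{\mathrm d}(f^{(n)})\to\alpha-\mathrm d(f)$. Hence $\hat{\mathrm d}^*=\alpha-\mathrm d^*$, and subtracting proves the theorem. ∎

*Proof of Corollary 13.* By Hoeffding's inequality, with probability at least $1-\delta$,
$$T(h\ne y^\star)\le\hat T(h\ne y^\star)+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
The difference $\hat T(h\ne y^\star)-\hat S(h\ne y^\star)$ is the empirical discrepancy of $f^\star$. By Theorem 12 applied to $(\hat S,\hat T)$, it is at most the empirical discrepancy of $f$ plus $\epsilon$. ∎
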